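# Pairs Are Not Enough: The Limits of $f$-Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-differential privacy ($f$-DP) framework of Dong, Roth, and Su describes a mechanism through its output distributions, taken two at a time. Its rules for composition and for subsampling are each optimal. This paper determines what is lost when they are used together.

For one loop of subsampled steps, we find the optimal Gaussian limit, which is governed by a divergence among *three* distributions. The parameter $\mu^2$ of Dong, Roth, and Su exceeds the optimum by a factor of at most $4/3$. This factor is attained, and we characterize the trade-off functions for which nothing is lost. For nested loops the loss is unbounded, and no definition based on pairs can avoid it. We give an explicit algorithm on $n$ records for which every modular analysis by pairwise guarantees, including $f$-DP and Rényi DP, demands $\Omega(\sqrt{\log n})$ times more noise than necessary.

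Finally, we answer their question about the complexity measure of local $f$-DP. For every $f$, one explicit integral gives the optimal Fisher information of a scalar parameter and the sample complexity of fully interactive simple testing, up to universal constants.

## 1 Introduction

Private algorithms are analyzed one module at a time. The analyst proves a guarantee for a subroutine, forgets how the subroutine works, and passes the guarantee to the next stage. A privacy definition is therefore also an interface, and it should retain whatever the later stages need.

Dong, Roth, and Su [DRS19] proposed an interface based on hypothesis testing. The trade-off function $T(P,Q)(\alpha)$ is the least type II error of a level-$\alpha$ test of $P$ against $Q$.

**Definition 1.1** ([DRS19]). A mechanism $M$ is $f$-DP if $T(M(S),M(S'))\ge f$ whenever $S$ and $S'$ differ by replacing one record.

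By Blackwell's theorem [DRS19, Theorem 2.10], $T(P',Q')\ge T(P,Q)$ holds exactly when $(P',Q')$ is a post-processing of $(P,Q)$. A trade-off function thus retains everything relevant about a pair. Composition corresponds to a product $\otimes$, and sampling a fraction $p$ of the records corresponds to an operator $C_p$. For $N$ subsampled steps with $p\sqrt N\to c$, Theorem 5.2 of [DRS19] shows under a fourth-moment condition that
$$C_p(f)^{\otimes N}\to G_\mu,\qquad \mu^2=2c^2\chi_+^2(f).$$
Here $G_\mu=T(\mathcal N(0,1),\mathcal N(\mu,1))$ and $\chi_+^2(f)=\int_0^1(|f'|-1)_+^2$. This limit underlies their analysis of stochastic gradient descent. They ask whether the subsampling guarantee can be improved for some $f$, and what replaces Fisher information under local $f$-DP.

A single subsampling step cannot be improved [BBG18], but different datasets may attain different parts of the bound [ZDW22, LRKS25]. Composing it can therefore be wasteful. For the Gaussian mechanism, Birrell et al. [BEBP24] obtained a smaller leading constant in Rényi DP, and Bok [Bok26] showed that a Rényi accountant can beat $f$-DP. These works leave open the optimal constant for general $f$, and whether some other pairwise definition avoids the loss.

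In the local model, Duchi and Ruan [DR18] showed that an $L^1$ norm of the score replaces Fisher information under pure and order-two Rényi privacy. Lower bounds for fully interactive protocols appear in [DR19, JMNR19]. For pure privacy with large $\varepsilon$, Pensia et al. [PAJL23] gave instance-optimal formulas for binary distributions, and algorithms for general ones (see also [GNCI26]). We know of no earlier characterization covering all trade-off functions.

### 1.1 Our Contributions

**An Optimal Limit Theorem.** The optimal Gaussian parameter for subsampled composition is $\mu^2=c^2\Lambda(f)$, where $\Lambda(f)$ is a supremum over triples of distributions. We prove $\frac32\chi_+^2(f)\le\Lambda(f)\le2\chi_+^2(f)$, with both constants sharp, and determine when the upper bound is an equality. See Section 3.

**A Barrier for All Pairwise Definitions.** With two nested loops, every pairwise analysis can be nearly vacuous for an almost perfectly private algorithm. With $d$ loops, every such analysis can overstate the necessary noise by a factor of order $\sqrt d$. An interface involving three datasets succeeds in both examples. See Section 4.

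**A Complexity Measure for the Local Model.** We give a formula valid for every $f$, with constants independent of $f$. It interpolates between $L^1$ information and Fisher information. See Section 5.

## 2 Private Families and Their Basic Properties

Throughout, $f$ is a symmetric trade-off function and all spaces are standard Borel. The densities of $P,Q,R$ are written $\pi,q,r$. Batches are unordered, $\mathtt{Sample}$ picks $m$ of $n$ records uniformly, and $p=m/n<1$. We write $f_{\varepsilon,0}$ for the trade-off function of $\varepsilon$-DP.

For $t\ge0$, let
$$\delta_f(t)=\max_{0\le\alpha\le1}\{1-f(\alpha)-(1+t)\alpha\}.$$
This is the usual curve $\delta(\varepsilon)$, indexed by $t=e^\varepsilon-1$. If $f=T(R,Q)$, then $\delta_f(t)=\int(q-(1+t)r)_+$, and by symmetry $q$ and $r$ may be exchanged. When $f(0)=1$,
$$\chi_+^2(f)=2\int_0^\infty\delta_f(t)\,dt,$$
and we take this as the definition in general.

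Call a family of distributions *$f$-private* if each ordered pair of members has trade-off function at least $f$. By [DRS19, Proposition 2.12], this means
$$Q(A)\le(1+t)R(A)+\delta_f(t)\tag{1}$$
for all members $Q,R$, events $A$, and $t\ge0$. Because (1) is linear, a family stays $f$-private when mixtures of its members are added. A memberwise average of $f$-private families is also $f$-private.

The next lemma is a form of the classical decomposition of binary experiments [Bir61].

**Lemma 2.1** (random budget). *There is a probability measure $\nu$ on $[0,\infty]$ with*
$$\delta_f(t)=\int\frac{(b-t)_+}{b+2}\,\nu(db),\tag{2}$$
*where the integrand is $1$ at $b=\infty$. Drawing $b\sim\nu$, publishing it, and running any $\log(1+b)$-DP mechanism is $f$-DP.*

*Proof.* Write $f=T(R,Q)$. Let $\nu$ be the law of $b=\max(q,r)/\min(q,r)-1$ under $(Q+R)/2$. Averaging the two expressions for $\delta_f$ gives $\frac12\int(\max(q,r)-(1+t)\min(q,r))_+$, which is (2). The integrand in (2) is the curve of $\log(1+b)$-DP, so averaging (1) over $b$ proves the second claim. ∎

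## 3 An Optimal Central Limit Theorem for Subsampling

We first identify what a subsampled step can release. We then state the limit theorem and compare it with that of [DRS19]. Both theorems are proved in Appendix A.

### 3.1 The Three-Point Constant

**Definition 3.1.** Let
$$\chi(P;Q,R)=\int\frac{(q-r)^2}{\pi},\qquad \Lambda(f)=\sup\chi(P;Q,R),$$
where the supremum is over $f$-private triples. Members of a triple may coincide.

The quantity $\chi$ is the ternary divergence of Wang, Balle, and Kasiviswanathan [WBK19]. It reduces to $\chi^2(Q\|R)$ when $P=R$. The coupling in the next proof is standard [BBG18, WBK19].

**Lemma 3.2.** *If $M$ is $f$-DP, the laws of $M\circ\mathtt{Sample}$ on two neighbors are*
$$(1-p)P+pQ\quad\text{and}\quad(1-p)P+pR\tag{3}$$
*for an $f$-private triple. Conversely, every triple arises in this way from a mechanism whose only output laws are $P,Q,R$.*

*Proof.* Let $x,x'$ be the differing records. Among the other indices, draw a uniform set $W$ of size $m-1$ and a further uniform index $z$. The batches $W+z$, $W+x$, and $W+x'$ are pairwise neighbors or equal. Take $P,Q,R$ to be their output laws, averaged over $(W,z)$.

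Conversely, let $M$ sample from $Q$ if its batch contains a $1$, from $R$ if it contains a $2$ but no $1$, and from $P$ otherwise. Use the datasets $(1,0,\dots,0)$ and $(2,0,\dots,0)$. ∎

Let $F_{p,N}(\alpha)$ be the infimum of $T(A(S),A(S'))(\alpha)$ over all neighbors and all adaptive compositions $A$ of $N$ subsampled $f$-DP mechanisms. No analysis based on $f$ can certify more than $F_{p,N}$.

**Theorem 3.3.** *Suppose $\chi_+^2(f)<\infty$. If $N\to\infty$ and $p\sqrt N\to c\in(0,\infty)$, then $F_{p,N}\to G_{c\sqrt{\Lambda(f)}}$ uniformly.*

### 3.2 How Much Can Be Gained

Let $\bar x$ be the smallest maximizer of $1-\alpha-f(\alpha)$. By symmetry, the maximizers form the interval $[\bar x,f(\bar x)]$, on which $f$ has slope $-1$.

**Theorem 3.4.** *Suppose $\chi_+^2(f)<\infty$.*

*(a) We have $\frac32\chi_+^2(f)\le\Lambda(f)\le2\chi_+^2(f)$.*

*(b) With $b=e^\varepsilon-1$,*
$$\Lambda(f_{\varepsilon,0})=\max\Big\{\frac{b^2}{b+1},\frac{2b^2}{b+3}\Big\},\qquad \chi_+^2(f_{\varepsilon,0})=\frac{b^2}{b+2}.$$
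*The lower bound in (a) is thus attained at $\varepsilon=\log2$, where $\Lambda=1/2$.*

*(c) The upper bound in (a) is attained if and only if $f(\bar x)\ge2\bar x$. In that case $F_{p,N}=C_p(f)^{\otimes N}$ for all $p$ and $N$.*

Hence the bound of [DRS19] is either exact at every horizon or strictly suboptimal in the limit. Nontrivial Gaussian, Laplace, and pure DP curves have $f(\bar x)=\bar x>0$, so they all fall in the second case. No analysis based on $f$ can reduce the limiting $\mu^2$ by more than a quarter.

## 4 A Barrier for Pairwise Definitions

One might hope that the constant loss of Section 3 persists for more complex algorithms, or that a richer pairwise definition removes it. This section rules out both possibilities.

### 4.1 Two Separation Theorems

Let $\mathtt{Loop}_{p,N}(M)$ release $N$ independent runs of $M\circ\mathtt{Sample}$. For the lower bounds, records take values in $\{0,1,2\}$.

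**Definition 4.1.** A *pairwise guarantee* is a class $\mathcal G$ of ordered pairs of distributions that is closed under post-processing. A mechanism satisfies $\mathcal G$ if $(M(S),M(S'))\in\mathcal G$ for all neighbors.

Suppose an algorithm is built by applying loops $L_1,\dots,L_d$ in turn to a base mechanism. A *pairwise analysis* is a sequence $\mathcal G_0,\dots,\mathcal G_d$ such that the base mechanism satisfies $\mathcal G_0$, and $L_j(M)$ satisfies $\mathcal G_j$ whenever $M$ satisfies $\mathcal G_{j-1}$.

This covers $f$-DP, privacy loss distributions, Rényi DP at all orders, concentrated DP, and any conjunction of them. Each loop may be analyzed optimally as a whole.

Our main example is recursive halving. Let $H_0$ be a mechanism on one record, and let
$$H_j=\mathtt{Loop}_{1/2,\,4}(H_{j-1}).$$
Thus $H_d$ takes $n=2^d$ records and calls itself on four random halves.

**Theorem 4.2.** *Let $d\ge1$ and $0<\varepsilon\le1$.*

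*(a) If $H_0$ is $\varepsilon$-DP and $\varepsilon\le1/(2\sqrt d)$, then $H_d$ is $(0,\varepsilon)$-DP.*

*(b) Suppose $H_0$ is $\varepsilon$-randomized response applied to the bit $\mathbf 1\{x=1\}$, and $\varepsilon\ge80/d$. In every pairwise analysis of $H_d$, the class $\mathcal G_d$ contains a pair at total variation distance greater than $1/250$.*

For large $d$, the target $(0,1/250)$-DP is therefore met with noise scale $1/\varepsilon=2\sqrt d$. Any pairwise analysis needs $1/\varepsilon>d/80$ to certify it. The ratio is $\Omega(\sqrt{\log n})$.

If the loss is measured in the final guarantee, two loops suffice and adaptivity can be allowed.

**Theorem 4.3.** *For every $\eta>0$ there are parameters for which $\mathtt{Loop}_{p_2,N_2}(\mathtt{Loop}_{p_1,N_1}(M))$ has the following properties.*

*(a) If $M$ asks two $(\log2)$-DP queries, the algorithm is $(0,\eta)$-DP. This holds even if every query depends on all earlier answers.*

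*(b) If the queries are two independent randomized responses of one bit, every pairwise analysis ends with a class containing a pair at total variation distance at least $1-\eta$.*

The proof, in Appendix B, shows that the outer loop exponentiates a constant-factor loss in the inner loop.

### 4.2 Proof of Theorem 4.2

For the upper bound we use a three-point interface. Let $\lambda(M)$ be the supremum of $\chi(M(S_0);M(S_1),M(S_2))$ over datasets, not necessarily distinct, that agree outside one record. The following contraction is due to [WBK19]:
$$\lambda(M\circ\mathtt{Sample})\le p^2\lambda(M).\tag{4}$$
To see it, write the three subsampled laws as $(1-p)P+pQ_i$. Their divergence is $p^2\chi((1-p)P+pQ_0;Q_1,Q_2)$. By the coupling in Lemma 3.2, this last triple is an average of triples in the definition of $\lambda(M)$. Joint convexity of $\chi$ gives (4).

*Proof of (a).* Suppose $\lambda(H_{j-1})\le v\le1$. Take a triple $(P,Q,R)$ in the definition of $\lambda(H_{j-1}\circ\mathtt{Sample})$, and write
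$$1+a=\int q^2/\pi,\qquad1+a'=\int r^2/\pi,\qquad1+c=\int qr/\pi.$$
By (4), each of $a$, $a'$, and $a+a'-2c$ lies in $[0,v/4]$. Since $(1+c)^4\ge1+4c$, four independent copies have divergence
$$(1+a)^4+(1+a')^4-2(1+c)^4\le v+2\big[(1+v/4)^4-1-v\big]\le v+v^2.$$
Theorem 3.4(b) gives $\lambda(H_0)\le4\sinh^2(\varepsilon/2)\le2\varepsilon^2$. Now $1/(v+v^2)\ge1/v-1$ and $1/(2\varepsilon^2)\ge2d$, so induction gives $\lambda(H_d)\le4\varepsilon^2$. Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le\varepsilon$. ∎

For the lower bound, the converse part of Lemma 3.2 gives the following rule.

**Lemma 4.4.** *Let $L_j=\mathtt{Loop}_{p,N}$. If $\mathcal G_{j-1}$ contains every ordered pair from $(P,Q,R)$, then $\mathcal G_j$ contains the $N$-fold product of the pair (3), in both orders.*

We need a third distribution $P$ that makes subsampling less effective and is compatible with every guarantee containing $(Q,R)$. We use the normalized common part of $Q$ and $R$, called the privacy blanket in [BBGN19].

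**Lemma 4.5.** *Suppose $f=T(R,Q)$ is symmetric and $\tau=\mathrm{TV}(Q,R)<1$. With $\pi=\min(q,r)/(1-\tau)$, the triple $(P,Q,R)$ is $f$-private.*

*Proof.* Pointwise, $(q-(1+t)\pi)_+\le(q-(1+t)r)_+$. In the other direction, $q\ge(1-\tau)\pi$ gives
$$\int(\pi-(1+t)q)_+\le(\tau-t(1-\tau))_+.$$
The event $B=\{r>q\}$ has $Q(B)\le1-\tau$. Hence $\delta_f(t)\ge R(B)-(1+t)Q(B)\ge\tau-t(1-\tau)$. This proves (1) between $P$ and $Q$, and the argument for $R$ is the same. ∎

For a pair $(Q,R)$ on a finite set, regard $\xi=(q-r)/(q+r)$ as a random variable under $(Q+R)/2$. Call the pair *symmetric* if $\xi$ and $-\xi$ have the same law. Its trade-off function is then symmetric. Put $\Delta=\mathbb E\xi^2$, and note that $\mathrm{TV}=\mathbb E|\xi|\ge\Delta$. Erasing the observation with a fixed probability lowers $\Delta$ to any desired value and preserves symmetry.

The *square* of a pair is $(Q\times Q,R\times R)$.

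**Lemma 4.6.** *If a symmetric pair has $\Delta=x$, its square is symmetric, with $\Delta\ge2x(1-x)$ and $\mathrm{TV}\le2\sqrt{x/3}$.*

*Proof.* Let $\xi_1,\xi_2$ be independent copies of $\xi$. Relative to the product of the midpoints, the square has densities $1+\xi_1\xi_2\pm(\xi_1+\xi_2)$. It is therefore symmetric, and
$$\Delta=\mathbb E\frac{(\xi_1+\xi_2)^2}{1+\xi_1\xi_2}\ge\mathbb E(\xi_1+\xi_2)^2(1-\xi_1\xi_2)=2x-2x^2.$$
If $g$ is the quantile function of $|\xi|$, sign symmetry and Cauchy–Schwarz give
$$\mathrm{TV}=\mathbb E|\xi_1+\xi_2|=\mathbb E\max(|\xi_1|,|\xi_2|)=\int_0^12u\,g(u)\,du\le2\sqrt{x/3}.\qquad∎$$

*Proof of (b).* Say that $\mathcal G$ *reaches* $\sigma$ if it contains the square of a symmetric pair with $\Delta\ge\sigma^2$. We claim that if $\mathcal G_{j-1}$ reaches $\sigma\in(0,1/20]$, then $\mathcal G_j$ reaches $\sigma'$, where
$$1/\sigma'=1/\sigma-1/16.\tag{5}$$

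Put $x=\sigma^2$. After erasing, we may assume that $\mathcal G_{j-1}$ contains the square $(Q,R)$ of a symmetric pair whose $\Delta$ equals $x$. From now on, $\xi$, $\Delta$, and $\tau=\mathrm{TV}$ refer to $(Q,R)$.

Let $P$ be the blanket. By Lemma 4.5 and Blackwell's theorem, every ordered pair from $(P,Q,R)$ lies in $\mathcal G_{j-1}$. By Lemma 4.4, $\mathcal G_j$ contains the fourth power of
$$\Big(\frac{P+Q}2,\frac{P+R}2\Big).\tag{6}$$

Relative to $(Q+R)/2$, the blanket has density $\pi=(1-|\xi|)/(1-\tau)$. Thus (6) is symmetric, and its parameter $\Delta'$ satisfies
$$4\Delta'=\mathbb E\frac{2\xi^2}{1+\pi}\ge\mathbb E\,\xi^2\Big(1+\frac{1-\pi}2\Big)=\Delta+\frac{\mathbb E|\xi|^3-\tau\Delta}{2(1-\tau)}.$$
Cauchy–Schwarz gives $\mathbb E|\xi|^3\ge\Delta^2/\tau$, and Lemma 4.6 gives
$$\frac\Delta\tau-\tau\ge\sigma\Big(\sqrt3(1-x)-\frac2{\sqrt3}\Big)\ge\frac\sigma2.$$
Consequently $\Delta'\ge y:=\frac x2(1-x)(1+\sigma/4)$.

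Erase (6) until its parameter equals $y$, and note that $y\le x$. By Lemma 4.6, the square of the erased pair has parameter at least
$$2y(1-y)\ge x(1-x)^2(1+\sigma/4)\ge x(1+\sigma/7)\ge\frac{x}{(1-\sigma/16)^2}.$$
The middle step uses $(1-x)^2\ge1-\sigma/10$, and the last uses $(1-\sigma/8)(1+\sigma/7)\ge1$. A fourth power is the square of a square, so (5) follows.

To start the induction, $\mathcal G_0$ contains the randomized response pair, for which $\xi=\pm\tanh(\varepsilon/2)$. Its blanket is its midpoint, so the corresponding pair (6) has $|\xi|=\frac12\tanh(\varepsilon/2)\ge\varepsilon/5$. Hence $\mathcal G_1$ reaches $\varepsilon/5$.

By (5), $\mathcal G_j$ reaches $\sigma_j$ with $1/\sigma_j=\max\{20,\,5/\varepsilon-(j-1)/16\}$. Since $\varepsilon\ge80/d$, we have $\sigma_d=1/20$. By Lemma 4.6, $\mathcal G_d$ contains a pair with
$$\mathrm{TV}\ge\Delta\ge\frac2{400}\cdot\frac{399}{400}>\frac1{250}.\qquad∎$$

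## 5 Application: The Local Model

A local randomizer is a kernel $K$ whose laws $\{K_x\}$ form an $f$-private family. Applying it to a random record mixes these laws, as subsampling does. In fact, (3) is the case of a record with three possible values. We now treat arbitrary distributions of the record.

Let $X\sim P$, and let $s(X)$ be integrable with mean zero. For $Z\sim K_X$, put
$$\hat s=\mathbb E[s(X)\mid Z],\qquad I(K,s)=\mathbb E\,\hat s^{\,2}.$$
When $s$ is the score of a regular model, $I(K,s)$ is the Fisher information of $Z$. Define
$$\Gamma_s(u)=\sup\{\mathbb E[|s|\phi]:0\le\phi\le1,\ \mathbb E\phi\le u\},\qquad J_f(s)=\int_0^\infty\Gamma_s(1/t)^2\,\delta_f(t)\,dt.$$
In words, $\Gamma_s(u)$ is the mass of $|s|$ carried by the most informative fraction $u$ of the population.

**Theorem 5.1.** *For every $f$, $P$, and $s$,*
$$\frac{J_f(s)}{1024}\le\sup_KI(K,s)\le16\,J_f(s),$$
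*where the supremum is over $f$-private randomizers.*

*Proof of the upper bound.* Let $\Psi(t)=t\,\Gamma_s(1/t)$. We claim that
$$\mathbb P(\hat s>2\Psi(t))\le\delta_f(t)/t\qquad(t>0).\tag{7}$$
Let $A$ be the event in (7), and put $u(x)=K_x(A)$ and $a=\mathbb Eu(X)$. The law of $Z$ is a mixture of the $K_x$, so (1) in both directions gives $|u(x)-a|\le ta+\delta_f(t)$.

If (7) fails, then $\phi=|u-a|/(2ta)$ lies in $[0,1]$ and has mean at most $1/t$. Therefore
$$\mathbb E[\hat s\,\mathbf 1_A]=\mathbb E[s\,(u-a)]\le2a\Psi(t),$$
which contradicts the definition of $A$. This proves (7), and the same bound holds for $-\hat s$.

The function $\Psi$ is concave and nondecreasing, with limits $0$ and $\|s\|_\infty\ge|\hat s|$. In particular $\Psi'\le\Psi/t$. Substituting $y=2\Psi(t)$ gives
$$\mathbb E\,\hat s^{\,2}=\int_0^\infty2y\,\mathbb P(|\hat s|>y)\,dy\le\int_0^\infty8\Psi\Psi'\,\frac{2\delta_f(t)}t\,dt\le16J_f(s).\qquad∎$$

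The lower bound is attained by drawing a random budget $\varepsilon$ and applying randomized response to about $e^\varepsilon$ quantile bins of the score. Appendix C proves this, together with the next theorem.

In a *fully interactive* protocol, users with independent records may each speak many times. A message depends on the sender's record and coins and on the public transcript. We require only that the complete transcript be $f$-DP.

**Theorem 5.2.** *Given $P_0$ and $P_1$, set $P=(P_0+P_1)/2$ and $s=dP_1/dP-1$. The number of users needed to distinguish $P_0$ from $P_1$, with errors summing to at most $1/3$, is $\Theta(1/J_f(s))$. The constants are universal. The lower bound holds for fully interactive protocols, and the upper bound needs no interaction.*

To interpret $J_f$, note that if $|s|$ is the indicator of an event of probability $\eta$, then $J_f(s)$ lies between $\eta^2\int_0^{1/\eta}\delta_f$ and twice that value. Letting $\eta\to0$ gives the necessity statements below. Fix $f$ other than perfect privacy, and let constants depend on $f$.

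1. $J_f(s)\asymp(\mathbb E|s|)^2$ for all scores exactly when $\chi_+^2(f)<\infty$. Sufficiency holds because $\Gamma_s\le\mathbb E|s|$, with equality on $[1,\infty)$. This is the regime of [DR18].
2. $J_f(s)\asymp\mathbb Es^2$ for all scores exactly when $f(0)<1$. Sufficiency follows from $1-f(0)\le\delta_f\le1$ and (11) below.
3. If $\delta_f(t)\asymp(1+t)^{-\gamma}$ with $0<\gamma<1$, then $J_f(s)\asymp\int_0^1(\Gamma_s(u)/u)^2u^\gamma\,du$. This is the squared Lorentz norm with indices $(2/(1+\gamma),2)$.

## 6 Discussion

After one round of mixing, a trade-off function determines the optimal behavior up to a universal constant, both for subsampling and in the local model. Once mixing and composition alternate, no pairwise interface is accurate within a constant factor.

Several questions remain. We have no closed form for $\Lambda(G_\mu)$. Theorem 4.2 is asymptotic, with large constants, and concerns independent repetitions. We do not know whether $\sqrt d$ is the largest possible noise gap at depth $d$. Our subsampling results concern fixed-size batches and replacement of a record, as in [DRS19], and make no claim about Poisson sampling. Finally, Theorem 5.1 treats scalar scores, and a counterpart for vector scores would be of interest.

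## References

[BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. NeurIPS, 2018.

[BBGN19] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.

[BEBP24] J. Birrell, R. Ebrahimi, R. Behnia, J. Pacheco. Differentially private stochastic gradient descent with fixed-size minibatches: Tighter RDP guarantees with or without replacement. NeurIPS, 2024.

[BGM+16] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

[Bir61] A. Birnbaum. On the foundations of statistical inference: Binary experiments. *Ann. Math. Statist.*, 1961.

[Bok26] J. Bok. Can Rényi accountants beat lossless accountants for DP-SGD? arXiv:2610.17120.

[DR18] J. Duchi, F. Ruan. The right complexity measure in locally private estimation: It is not the Fisher information. arXiv:1806.05756.

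[DR19] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

[DRS19] J. Dong, A. Roth, W. Su. Gaussian differential privacy. arXiv:1905.02383.

[GNCI26] E. Ghazi, J. Nasser, F. Calmon, I. Issa. Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy. arXiv:2606.07443.

[HH80] P. Hall, C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

[Jay09] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. RANDOM, 2009.

[JMNR19] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.

[KOV16] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR*, 2016.

[LRKS25] C. Lebeda, M. Regehr, G. Kamath, T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. SaTML, 2025.

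[PAJL23] A. Pensia, A. Asadi, V. Jog, P.-L. Loh. Simple binary hypothesis testing under local differential privacy and communication constraints. arXiv:2301.03566.

[TKRH26] L. Tran, A. Koskela, O. Räisä, A. Honkela. $f$-Differential privacy filters: Validity and approximate solutions. arXiv:2602.06756.

[WBK19] Y.-X. Wang, B. Balle, S. Kasiviswanathan. Subsampled Rényi differential privacy and analytical moments accountant. AISTATS, 2019.

[ZDW22] Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS, 2022.

## A Omitted Proofs in Section 3

For an $f$-private triple, apply (1) to $Q$ and the mixture $(R+tP)/(1+t)$. This gives
$$\int(q-r-t\pi)_+\le\delta_f(t),\tag{8}$$
and likewise with $q,r$ exchanged. This step is the advanced joint convexity of [BBG18]. We also have
$$\chi(P;Q,R)=2\int_0^\infty\!\!\int(|q-r|-t\pi)_+\;dt.\tag{9}$$
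Together they give $\Lambda(f)\le2\chi_+^2(f)$. When $\chi_+^2(f)<\infty$, we have $\delta_f(t)\to0$, so the members of a triple are mutually absolutely continuous.

**Proof of Theorem 3.3.** We use a martingale limit theorem, as [TKRH26] does for privacy filters. Put $\mu^2=c^2\Lambda(f)$, and fix any sequence of compositions and neighbors.

Given the past, step $i$ has the laws (3). Take $P'=(1-p)P+pR$ as the null. The likelihood ratio is $1+pY_i$, where $Y_i=d(Q-R)/dP'$. The triple $(P',Q,R)$ is $f$-private. Conditionally under the null, $Y_i$ therefore has mean zero and variance $v_i\le\Lambda(f)$, and (8) gives
$$\mathbb E[Y_i^2;|Y_i|>2t]\le4\,\mathbb E(|Y_i|-t)_+^2\le16\int_t^\infty\delta_f.\tag{10}$$

After step $i$, reveal an extra sign $\zeta_i$ that is uniform under the null and has likelihood ratio $1+p\sqrt{\Lambda(f)-v_i}\,\zeta_i$. This is well defined for small $p$, and it can only lower the trade-off function.

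The total likelihood ratio is now $\prod_{j\le2N}(1+X_j)$, where the $X_j$ are martingale differences. Their conditional variances sum to $Np^2\Lambda(f)\to\mu^2$, and (10) gives the conditional Lindeberg condition. By [HH80, Corollary 3.1 and Theorem 2.23], these two conditions imply $\sum X_j\Rightarrow\mathcal N(0,\mu^2)$ and $\sum X_j^2\to\mu^2$ in probability. Also $\max|X_j|\to0$ in probability. Expanding the logarithm, the log-likelihood ratio converges in law to $\mathcal N(-\mu^2/2,\mu^2)$.

By the Neyman–Pearson lemma, the trade-off function at $\alpha>0$ is the integral over $[0,1-\alpha]$ of the null quantile function of the likelihood ratio. On that interval the quantiles are at most $1/\alpha$, by Markov's inequality. Bounded convergence gives the limit $G_\mu(\alpha)$. The sequence was arbitrary, so $\liminf F_{p,N}\ge G_\mu$.

Conversely, use one fixed triple at every step, with no extra signs. Then $v_i\to\chi(P;Q,R)$ by dominated convergence, and the same argument gives the limit $G_{c\sqrt{\chi(P;Q,R)}}$. Taking $\chi$ close to $\Lambda(f)$ gives $\limsup F_{p,N}\le G_\mu$.

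All these functions equal $1$ at zero. Pointwise convergence of monotone functions to a continuous limit is uniform. ∎

**Proof of Theorem 3.4.** *Part (b).* The value of $\chi_+^2$ follows by integrating $(b-t)_+/(b+2)$. Binary randomized response with $P=R$ gives $\chi=b^2/(b+1)$. Ternary randomized response, whose laws are the permutations of $(b+1,1,1)/(b+3)$, gives $\chi=2b^2/(b+3)$.

For the converse, put $E=b+1$. Whenever the ratios among $\pi,q,r$ are at most $E$, we claim
$$\frac{(q-r)^2}\pi\le\begin{cases}\dfrac{b^2}E\,(q+r-\pi),&E\le2,\\[2mm]\dfrac b{E+2}\,\big(E(q+r)-2\pi\big),&E\ge2.\end{cases}$$
By homogeneity and convexity it suffices to check $(\pi,q,r)\in\{1,E\}^3$, as for the staircase mechanisms of [KOV16].

- When $q=r$, the right side is nonnegative.
- At $(1,E,1)$, both sides equal $b^2$.
- At $(E,E,1)$, the left side is $b^2/E$. The right side is $b^2/E$ in the first case and $b^2E/(E+2)\ge b^2/E$ in the second.

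The other vertices follow by exchanging $q$ and $r$. Integrating the claim proves (b).

*Part (a).* The upper bound was shown above. For the lower bound, draw $b\sim\nu$ and publish it. Use binary randomized response if $b\le1$, and ternary randomized response otherwise. Each choice has $\chi\ge\frac32b^2/(b+2)$. The resulting triple is $f$-private by Lemma 2.1. Its divergence is the $\nu$-average of these values, and $\int b^2/(b+2)\,d\nu=\chi_+^2(f)$.

*Part (c), sufficiency.* By (2),
$$\bar x=-\delta_f'(0+)=\int_{b>0}\frac{\nu(db)}{b+2},\qquad1-\bar x-f(\bar x)=\delta_f(0)=1-\nu\{0\}-2\bar x.$$
Hence $f(\bar x)\ge2\bar x$ is equivalent to $\nu\{0\}\ge\bar x$. In that case the measure $\frac{b+3}{b+2}\nu(db)$ on $b>0$ has mass at most one. Put the remaining mass at zero, draw and publish $b$, and run ternary randomized response.

Every pair in this triple has curve exactly $\delta_f$. Moreover $\pi=r$ on $\{q>r\}$, and $\pi=q$ on $\{r>q\}$. Thus (8) is an equality, and (9) gives $\chi=2\chi_+^2(f)$.

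For the same reason, the pair (3) has curve $p\,\delta_f(t/p)$ in both directions. This is the curve of $C_p(f)$ [DRS19, Section 4]. Independent repetitions therefore attain $C_p(f)^{\otimes N}$, which is a valid guarantee by Theorems 3.2 and 4.2 of that paper.

*Part (c), necessity.* First, the supremum $\Lambda(f)$ is attained. Represent a triple by the image of $P+Q+R$ under $(\pi,q,r)/(\pi+q+r)$. The images of $f$-private triples form a weakly compact set of measures on the simplex. The inner integral in (9) is weakly continuous and at most $2\delta_f(t)$, so $\chi$ is continuous on this set.

Suppose a maximizer has $\chi=2\chi_+^2(f)$. Then both versions of (8) are equalities for almost every $t$, and by continuity for all $t$. Write
$$q-r-t\pi=\frac{q-(1+t)r}{1+t}+\frac{t\,(q-(1+t)\pi)}{1+t}.$$
For $t>0$, equality forces $\int(q-(1+t)r)_+=\delta_f(t)$. It also prevents the two terms from having strictly opposite signs, except on a null set. Taking all rational $t>0$ shows that $\pi=r$ on $A=\{q>r\}$. Likewise $\pi=q$ on $B=\{r>q\}$.

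Differentiating at $t=0$ gives $R(A)=Q(B)=\bar x$. Therefore
$$P(A\cup B)=2\bar x,\qquad Q(A\cup B)-P(A\cup B)=\delta_f(0).$$
Since $T(P,Q)\ge f$, the point $2\bar x$ maximizes $1-\alpha-f(\alpha)$. Hence $2\bar x\le f(\bar x)$. ∎

## B Omitted Proofs in Section 4

**Proof of Theorem 4.3.** For a large integer $k$, take $p_1,p_2$ to be reciprocals of integers, and set
$$N_1=k/p_1^2,\qquad N_2=\lfloor e^{-17k/9}/p_2^2\rfloor.$$

*Part (a).* We first show $\lambda(M)\le16/9$. Take likelihood ratios of $S_1,S_2$ against $S_0$. Call them $L,L'$ for the first answer, and $1+X,1+X'$ for the second answer given the first. The divergence of the two answers is
$$\mathbb E(L-L')^2+\mathbb E(LX-L'X')^2.$$
Since $\Lambda(f_{\log2,0})=1/2$, the first term is at most $1/2$, and $X$, $X'$, $X-X'$ have conditional $L^2$ norms at most $1/\sqrt2$.

When $L\ge L'$, write $LX-L'X'=(L-L')X+L'(X-X')$. Its conditional norm is at most $L/\sqrt2$, and the other case is symmetric. So the second term is at most $\frac12\mathbb E\max(L,L')^2$.

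We have $\mathbb EL^2,\mathbb EL'^2\le3/2$ and $\mathbb E\min(L,L')=1-\mathrm{TV}\ge2/3$. Hence $\mathbb E\max(L,L')^2\le3-4/9$, which gives $\lambda(M)\le16/9$.

Bounds on $1+\chi^2$ multiply under adaptive composition. Together with (4) and $(q-r)^2\le q^2+r^2$, this shows that the inner loop has $\lambda\le2e^{16k/9}$. Applying (4) again, the whole algorithm has $\chi^2\le\exp(2e^{-k/9})-1$ between neighbors. This tends to zero as $k\to\infty$, uniformly in $p_1,p_2$.

*Part (b).* Consider
$$P=\tfrac19(4,1,1,3),\qquad Q=\tfrac19(1,4,1,3),\qquad R=\tfrac19(1,1,4,3).$$
Any two of these have trade-off function $f_{\log2,0}^{\otimes2}$. By Blackwell's theorem, all their pairs lie in $\mathcal G_0$. Also $\chi(P;Q,R)=2$.

By Lemma 4.4, $\mathcal G_1$ contains the $N_1$-fold product $(\tilde Q,\tilde R)$ of (3), in both orders. As $p_1\to0$,
$$1+\chi^2(\tilde Q\|\tilde R)=\big(1+p_1^2\,\chi((1-p_1)P+p_1R;Q,R)\big)^{N_1}\to e^{2k}.$$
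Fix $p_1$ so that $\chi^2(\tilde Q\|\tilde R)\ge e^{2k}/2$, and apply Lemma 4.4 to the triple $(\tilde R,\tilde Q,\tilde R)$.

By the fixed-triple limit in Appendix A, the resulting pair in $\mathcal G_2$ has trade-off function tending to $G_\mu$ as $p_2\to0$, with $\mu^2\ge e^{k/9}/2$. Choosing $k$ large, then $p_1$, then $p_2$, proves the claim. None of these choices depends on the analysis. ∎

## C Omitted Proofs in Section 5

The function $\Gamma_s(u)$ is the integral over $[0,u]$ of the decreasing rearrangement of $|s|$. Monotonicity and Hardy's inequality give
$$\mathbb Es^2\le\int_0^\infty\Big(\frac{\Gamma_s(u)}u\Big)^2du=\int_0^\infty\Gamma_s(1/t)^2\,dt\le4\,\mathbb Es^2.\tag{11}$$

**Proof of the lower bound in Theorem 5.1.** By (2), $J_f(s)=\int J_b\,\nu(db)$, where
$$J_b=\int_0^b\Gamma_s(1/t)^2\,\frac{b-t}{b+2}\,dt.$$
The information of a random-budget mechanism is the $\nu$-average of the informations of its components. By Lemma 2.1, it suffices to find for each $b$ a $\log(1+b)$-DP randomizer with information $I_b\ge J_b/1024$. The case $b=0$ is trivial. For $b=\infty$, release $X$ and use (11).

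Otherwise let $k=\lceil b\rceil+1$. Divide the values of $s(X)$ into $k$ equally likely ordered bins, breaking ties at random, and let $\bar s$ be the mean of $s$ in the bin of $X$. Report the bin with probability $\theta=b/(b+k)$, and otherwise report a uniform bin. This is $\log(1+b)$-DP, and $I_b=\theta^2\,\mathbb E\bar s^2$.

We claim that
$$\Gamma_s(u)\le4\Gamma_{\bar s}(u)\qquad(u\ge1/k).\tag{12}$$
Let $\ell(v)$ be the integral of $s$ over its top fraction $v$. The function $\ell$ is concave and vanishes at $0$ and $1$. Given $v<1$ with $v\le u$, set $w=\max(1,\lfloor kv\rfloor)/k\le u$.

If $v\le1/k$, concavity gives $\ell(w)\ge(1-w)\ell(v)$. Otherwise it gives $\ell(w)\ge(w/v)\ell(v)$. In both cases $\ell(w)\ge\ell(v)/2$.

The top fraction $w$ is a union of bins, so $\ell(w)\le\Gamma_{\bar s}(u)$. Maximizing over $v$ gives $\Gamma_{s_+}(u)\le2\Gamma_{\bar s}(u)$. The same holds for $s_-$, which proves (12).

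If $b\ge1$, then $\theta\ge1/4$, and (11) and (12) give $J_b\le64\,\mathbb E\bar s^2\le1024\,I_b$. If $b<1$, then $k=2$. Using (12) and $\Gamma_{\bar s}^2\le\mathbb E\bar s^2$,
$$J_b\le\frac{8b^2}{b+2}\,\mathbb E\bar s^2=8(b+2)I_b\le24\,I_b.\qquad∎$$

**Proof of Theorem 5.2.** Write $h^2(Q,R)=1-\int\sqrt{qr}$. The laws $KP_1$ and $KP_0$ have densities $1\pm\hat s$ relative to $KP$. Hence
$$\tfrac12I(K,s)\le h^2(KP_0,KP_1)=\mathbb E\big[1-\sqrt{1-\hat s^{\,2}}\big]\le I(K,s).$$

If every user applies the randomizer constructed above, the optimal test has errors summing to at most $(1-h^2)^n\le\exp(-nJ_f(s)/2048)$. Since $J_f(s)\le4$ by (11), $O(1/J_f(s))$ users suffice.

For the lower bound, let $\Pi_w$, for $w\in\{0,1\}^n$, be the law of the transcript $y$ when user $i$ draws her record from $P_{w_i}$. Public coins are included in $y$. Grouping messages by sender shows that these laws have densities of the form $\prod_ig_i(w_i,y)$ relative to a common measure. For any family of this form, Jayram's inequality [Jay09], used for distributed estimation in [BGM+16], states that
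$$h^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le C\sum_{i=1}^nh^2(\Pi_{\mathbf 0},\Pi_{e_i})$$
with a universal constant $C$.

When the other records are drawn from $P_0$, the map from record $i$ to the transcript is an $f$-private randomizer. By Theorem 5.1, each summand is at most $16J_f(s)$. A test with errors summing to at most $1/3$ forces $h^2\ge\mathrm{TV}^2/2\ge2/9$. Therefore $n\ge1/(72\,C\,J_f(s))$. ∎
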